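# A Sharp Perimeter Bound for the Unconstrained Potts Model in Sparse-Angle Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar Potts model for Radon data from finitely many angles, with no bound on the gray values. We show that the data of any square-integrable image supported in a convex body $K$ can be fitted to arbitrary $L^2$ accuracy by a piecewise-constant image of jump length at most $\frac32\operatorname{Per}(K)+\varepsilon$. The number of views does not enter this bound, and $\frac32$ is the best constant with this property. In consequence, for exact data, the energy of the Shepp–Logan phantom is more than twice the infimum, for every finite set of views and every model parameter. On sufficiently fine grids, global minimizers of the usual finite-difference discretizations also stay away from the phantom. Under a lower bound on the line integrals, we obtain a larger, view-independent bound for nonnegative reconstructions.

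*Keywords:* Potts model, piecewise-constant Mumford–Shah model, Radon transform, sparse-angle tomography, opaque sets, hypergraph matchings.

## 1. Introduction

Finitely many projections never determine an arbitrary image [17], so sparse-angle tomography relies on prior information. For objects made of a few homogeneous materials, a natural prior is that the interfaces are short. This leads to the Potts functional
$$
P_\gamma(u)=\gamma\|\nabla u\|_0+\|\mathcal Ru-f\|_2^2 . \tag{1}
$$
Here $\|\nabla u\|_0$ is the length of the jump set of $u$, the operator $\mathcal R$ collects the available projections, and $\gamma>0$.

Storath, Weinmann, Frikel and Unser [19] developed a splitting algorithm for (1) which needs no information on the gray values or on the number of segments. On a $256\times256$ grid, it recovers the segments of the Shepp–Logan phantom from seven views. One would like to strengthen this experiment to a recovery theorem for the model (1), if necessary with more views.

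In this paper, we show that no finite number of views suffices. If $g$ is square-integrable and supported in a convex body $K$, and if $f=\mathcal Rg$, then
$$
\inf_u P_\gamma(u)\le \tfrac32\,\gamma\operatorname{Per}(K)\qquad\text{for all }\gamma>0 \tag{2}
$$
and for every finite set of views (Theorem 2.6). The interior structure of $g$ does not appear on the right-hand side. We prove that $\frac32$ cannot be replaced by a smaller constant independent of the views (Theorem 3.3).

For the Shepp–Logan phantom, the right-hand side of (2) is below $7.67\gamma$, whereas all images near the phantom have energy above $15.5\gamma$. The failure carries over to global minimizers of the discretizations in [19] when the grid is sufficiently fine (Theorem 4.1).

Nonnegativity does not remove the obstruction in general. For example, the data of every image with values in $[1,2]$ on the unit disk can be fitted arbitrarily well by nonnegative images of jump length below $72$ (Theorem 5.1).

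Our competitors fit the data approximately, and they use very fine structures with very large gray values. The results therefore do not contradict the fixed-grid experiments of [19].

### 1.1 Potts Regularization in Tomography

Ramlau and Ring [15] proved that perimeter penalization is a regularization method when the number of gray values is fixed and the segments are non-degenerate. Jiang, Maass and Page [8] treat Mumford–Shah functionals under pointwise bounds. In the context of complete data, Facchi, Ligabò and Solimini [5] ask whether non-degeneracy is needed and whether an a priori bound on the gray values holds. We do not address complete data. For finitely many views, we show that convergence to the true image fails if all such restrictions are dropped.

It is known that unbounded gray values can destroy the existence of minimizers, for instance in one-dimensional deconvolution [18]. There, the data come from a Dirac measure. In contrast, (2) applies to exact data of ordinary piecewise-constant images. Few-view recovery conditions for total variation on a fixed grid are studied in [4]. We are not aware of an earlier bound of the form (2), with any constant independent of the views.

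### 1.2 Existing Constructions with Prescribed Projections

Products of difference operators are the classical source of functions invisible in finitely many views. The idea goes back to Lorentz [13]; see also [14, 17]. We use it to correct each view separately. Falconer [6] constructed sets with prescribed shadows. Our problem prescribes the values of the line integrals and limits the length. The sawtooth function that we use for this purpose is an explicit form of the Rokhlin tower idea from ergodic theory.

A set meeting every line through $K$ has length at least $\frac12\operatorname{Per}(K)$ [9]. For non-triangular $K$, this bound cannot be approached [12], although giving weight $\frac12$ to the boundary attains it fractionally; see [7]. For finitely many directions, we round this fractional solution with Kahn's form of the Frankl–Rödl–Pippenger theorem [10]. The nonnegative construction also uses the perfect packing theorem of Coffman et al. [3].

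### 1.3 Organization of the Article

In Section 2, we construct the competitors and prove (2). In Section 3, we show that the constant is optimal. Section 4 treats the Shepp–Logan phantom and Section 5 treats constraints on the gray values. A packing lemma is proved in the Appendix.

## 2. Fitting Radon Data with Short Jump Sets

We first fit arbitrary data on most rays through one segment, using three times its length. Then we block most rays through $K$ by segments of total length about $\frac12\operatorname{Per}(K)$. Finally, we repair the remaining rays at negligible cost.

Throughout, $\Omega\subset\mathbb R^2$ is bounded and open, and $K\subset\Omega$ is compact and convex with nonempty interior. The views are given by pairwise non-parallel unit vectors $\theta_1,\dots,\theta_m$, where $m\ge2$. (The upper bounds for one view follow by adding a second.) We put $\pi_jx=x\cdot\theta_j$ and call the lines $\pi_j^{-1}(s)$ the *rays* of view $j$. The integral of $u$ over this ray is $\mathcal R_ju(s)$, and
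$$
\mathcal R=(\mathcal R_1,\dots,\mathcal R_m):L^2(\Omega)\to L^2(\mathbb R)^m .
$$
Sets of rays are measured by Lebesgue measure in $s$, summed over the views. We write $\{x\}$ for the fractional part of a real number $x$.

Images are extended by zero outside $\Omega$. An image $u\in L^2(\Omega)$ is *piecewise constant* if it has countably many level sets whose perimeters in $\mathbb R^2$ have a finite sum. The union of their reduced boundaries is $J_u$, and $\|\nabla u\|_0=\mathcal H^1(J_u)$. An image is *polygonal* if it is a finite linear combination of indicators of polygons in $\Omega$. The jump length is subadditive and does not change when $u$ is multiplied by a nonzero constant.

We call $f=(f_1,\dots,f_m)$ *$\varepsilon$-small* if, for each $j$, we have $|f_j|\le\varepsilon$ outside a set of measure at most $\varepsilon$. The sum of an $\varepsilon$-small and an $\varepsilon'$-small tuple is $(\varepsilon+\varepsilon')$-small.

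### 2.1 Basic Construction for a Single Segment

Let $I\subset\Omega$ be a segment not parallel to any ray. In Cartesian coordinates with $I=[0,\ell]\times\{0\}$, the rays of view $j$ have the form $x=s+\tau_jy$. We call $I$ *generic* if $\tau_1,\dots,\tau_m$ are linearly independent over $\mathbb Q$.

All but countably many directions are generic. Indeed, as functions of the angle $\alpha$ of $I$, the slopes have the form $\tan(\alpha-\alpha_j)$. These functions have disjoint sets of poles. Hence each nontrivial rational combination is a nonzero meromorphic function and has only countably many zeros.

**Lemma 2.1.** *Let $I$ be generic and let the measurable functions $f_j:\mathbb R\to\mathbb R$ vanish outside $\pi_jI$. For every $\varepsilon>0$ there is a polygonal $u$, supported within distance $\varepsilon$ of $I$, such that $\|\nabla u\|_0\le3|I|+\varepsilon$ and $\mathcal Ru-f$ is $\varepsilon$-small.*

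*Proof.* We approximate the $f_j$ in measure by step functions and subdivide $I$. It then suffices to treat constant values, which we write as $f_j=(1+\tau_j^2)^{1/2}d_j$ on $\pi_jI$.

Fix a small $h>0$ and a large $N$. By Kronecker's theorem, there is $\omega\ge1/\ell$ such that
$$
2h\omega\tau_j\equiv d_j'/N\pmod 1,\qquad j=1,\dots,m,
$$
where each $d_j'$ is as close to $d_j$ as we wish. The sawtooth $\phi(x)=N\{\omega x\}$ satisfies
$$
\phi(s+\tau_jh)-\phi(s-\tau_jh)=d_j' \tag{3}
$$
unless $\{\omega(s-\tau_jh)\}+d_j'/N\notin[0,1)$. The exceptional $s\in[0,\ell]$ have measure at most $2\ell|d_j'|/N$.

For $M>0$, we define
$$
u_M(x,y)=\begin{cases}M\operatorname{sign}y,&0<x<\ell,\ \ |y|<h+\phi(x)/M,\\ 0,&\text{otherwise.}\end{cases}
$$
Its jump set consists of $I$, two sawtooth curves and two short sides. Thus $\|\nabla u_M\|_0\to3\ell+4h$ as $M\to\infty$.

Let $|\tau_j|h<s<\ell-|\tau_j|h$. Along the ray $x=s+\tau_jy$, the contributions from $|y|<h$ cancel. Substituting $y=\pm(h+r/M)$ in the two remaining parts, we get
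$$
\int u_M(s+\tau_jy,y)\,dy\ \longrightarrow\ \phi(s+\tau_jh)-\phi(s-\tau_jh)
$$
whenever $\phi$ is continuous at both points. If $s$ has distance greater than $|\tau_j|h$ from $[0,\ell]$, the integral vanishes for large $M$. Arc length on the ray is $(1+\tau_j^2)^{1/2}dy$. By (3), the projections converge to the desired values, up to the chosen errors in $d_j'$, outside a set of measure $O(h+1/N)$. Pointwise convergence on a bounded interval implies convergence in measure, which completes the proof. ∎

### 2.2 Design of Short Barriers

We need to place many small objects so that their shadows fill prescribed sets in all views simultaneously. We fix $\lambda_1,\dots,\lambda_m>0$ such that, for every $j$,
$$
\text{the numbers }\lambda_i\,\theta_i\cdot\theta_j^\perp,\quad i\ne j,\quad\text{are linearly independent over }\mathbb Q. \tag{4}
$$
This excludes only countably many hyperplanes.

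A *pattern* with mean $p$ over an interval $V$ is a finite sum $a(s,y)$ of indicators of rectangles in $V\times[0,1)$ such that $\int_0^1a(s,y)\,dy=p$ for almost every $s\in V$. For a function $a_j(s,y)$ attached to view $j$, we write
$$
a_j^\delta(s)=a_j\big(s,\{\lambda_js/\delta\}\big).
$$

**Lemma 2.2.** *Let $I$ be a segment not parallel to any ray, and let $n,c_1,\dots,c_m>0$. For each $j$, let $a_j$ be a pattern over $\pi_jI$ with mean $nc_j/|\pi_jI|$. There is a constant $C$ such that the following holds for every small $\kappa>0$ and every $\delta<\delta_0(\kappa)$. With $t=\kappa\delta$, there are at most $n/t$ points $x_i$ within distance $\kappa$ of $I$ such that*
$$
\Big\|\sum_i\mathbf 1_{[\pi_jx_i-c_jt/2,\ \pi_jx_i+c_jt/2]}-a_j^\delta\Big\|_2\le C\sqrt\kappa,\qquad j=1,\dots,m.
$$

The proof is given in the Appendix.

**Lemma 2.3.** *Let the measurable functions $f_j$ vanish outside $\pi_jK$. For every $\varepsilon>0$ there is a polygonal $u$, supported within distance $\varepsilon$ of $K$, such that $\|\nabla u\|_0\le\frac32\operatorname{Per}(K)+\varepsilon$ and $\mathcal Ru-f$ is $\varepsilon$-small.*

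*Proof.* Choose a convex polygon $P\supset K$ with generic edges which is close to $K$ in Hausdorff distance and in perimeter. Orient the rays of view $j$ by $\theta_j^\perp$. For an edge $I$, let $a_{j,I}$ be the indicator of $\pi_jI\times[0,\frac12)$ if these rays enter $P$ through $I$, and of $\pi_jI\times[\frac12,1)$ if they leave through $I$. Almost every ray meeting $P$ enters once and leaves once. Therefore
$$
\sum_Ia_{j,I}^\delta=\mathbf 1_{\pi_jP}\quad\text{almost everywhere.} \tag{5}
$$

We apply Lemma 2.2 to each edge with $n=|I|/2$ and $c_j=|\pi_jI|/|I|$, using the same $\kappa$ and $\delta$ for all edges. At each resulting point, we center a segment of length $t$ parallel to $I$. These segments $I_k$ are generic and have total length at most $\frac12\operatorname{Per}(P)$. By (5), their shadows cover each $\pi_jP$ up to measure $O(\kappa)$.

On the covered set, we write $f_j=\sum_kf_{jk}$ with $f_{jk}$ vanishing outside $\pi_jI_k$. We apply Lemma 2.1 to each $I_k$ with a sufficiently small tolerance and add the results. ∎

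### 2.3 Correction of the Exceptional Rays

The error in Lemma 2.3 may be very large in $L^2$. We show that the length needed to remove it is controlled by the size of the exceptional set alone.

Fix a convex body $K_1\subset\Omega$ containing $K$ in its interior, and put $W_j=\pi_jK_1$ and $C_0=2^{m+1}$. A compactly supported $\phi\in L^2(\mathbb R)$ is *balanced* if it is orthogonal to the polynomials of degree at most $m-2$. We say that $\phi$ *costs at most $L$* in view $j$ if it is an $L^2$ limit of functions $\mathcal R_jv$, where $v$ is polygonal, $\|\nabla v\|_0\le L$, and $\mathcal R_iv=0$ for all $i\ne j$. Cost bounds add under sums and pass to $L^2$ limits.

**Lemma 2.4.** *Let $\phi$ be balanced and vanish outside a finite union of intervals $Z\subset W_j$. Then $\phi$ costs at most $C_0|Z|+\varepsilon$ in view $j$, for every $\varepsilon>0$.*

*Proof.* Write $\Delta_t\psi=\psi-\psi(\cdot-t)$.

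*Step 1. If $t$ is small and $\psi\in L^2(Z)$, then $\Delta_t^{m-1}\psi$ costs at most $C_0|Z|$.*

We may assume that $\psi$ is a step function with short steps. Each step is the $j$th projection of a multiple of the indicator of a square, centered in $K_1$ and aligned with $\theta_j$. Hence $\psi=\mathcal R_jw$ with $\|\nabla w\|_0\le4|Z|$. For $i\ne j$, choose a vector $e_i$ with $\pi_ie_i=0$ and $\pi_je_i=1$, and let $T_i$ be translation by $te_i$. Then
$$
v=\prod_{i\ne j}(\mathrm{id}-T_i)\,w
$$
is supported in $\Omega$ and has jump length at most $2^{m-1}\cdot4|Z|$. Its $j$th projection is $\Delta_t^{m-1}\psi$, and all other projections vanish.

*Step 2. A balanced function supported in one interval $Z$ costs at most $C_0|Z|$.*

The balanced functions form a closed subspace of finite codimension in $L^2(Z)$. Hence the balanced dyadic step functions are dense in it. Consider such a function with a small step length $t$ and values $b_0,b_1,\dots$. Balancedness means that $\sum_kb_kk^l=0$ for $0\le l\le m-2$. Equivalently, $(1-z)^{m-1}$ divides $\sum_kb_kz^k$. The function thus equals $\Delta_t^{m-1}\psi$ with $\psi\in L^2(Z)$, and Step 1 applies.

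*Step 3. The general case.*

Divide $W_j=[s_0,s_1]$ into cells of a small equal length $t$. Let $G$ be the union of their initial subintervals of length $t^2$, so that $|G|=t|W_j|$. On each cell meeting $Z$, we replace $\phi$ by a function on the initial subinterval with the same moments up to order $m-2$. The result $\phi_1$ is balanced and supported in $G$. By Step 2, the difference $\phi-\phi_1$ costs at most $C_0|Z|+O(t)$.

For each $r\in[0,t^2]$, we divide $\sum_k\phi_1(s_0+kt+r)z^k$ by $(1-z)^{m-1}$ with remainder. This gives
$$
\phi_1=\Delta_t^{m-1}\psi+\phi_2,
$$
where $\psi\in L^2(G)$ and $\phi_2$ is supported in the first $m-1$ cells. Since $\phi_1$ and $\Delta_t^{m-1}\psi$ are balanced, so is $\phi_2$. By Steps 1 and 2, both summands cost $O(t)$. Taking $t$ small proves the assertion. ∎

**Lemma 2.5.** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. If $w\in L^2(K_1)$ and $\mathcal Rw$ is $\varepsilon$-small, then some polygonal $v$ satisfies $\|\nabla v\|_0\le\eta$ and $\|\mathcal Rv-\mathcal Rw\|_2\le\eta$.*

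*Proof.* Choose $m(m-1)/2$ interior points of $K_1$ at which interpolation by bivariate polynomials of degree at most $m-2$ is uniquely solvable. Center small squares at these points, with total perimeter at most $\varepsilon$. As the squares shrink, their normalized moment matrix tends to the invertible interpolation matrix. Hence some linear combination $w_0$ of their indicators has the same moments as $w$ up to degree $m-2$.

Fix $j$. The function $\phi=\mathcal R_j(w-w_0)$ is balanced, and $|\phi|\le\varepsilon$ outside a set of measure at most $2\varepsilon$. By absolute continuity of $\int|\phi|^2$, there is a finite union of intervals $Z\subset W_j$ with
$$
|Z|\le3\varepsilon,\qquad \|\phi\mathbf 1_{W_j\setminus Z}\|_2\le(|W_j|^{1/2}+1)\,\varepsilon.
$$

Let $Z_0\subset W_j$ be a fixed interval of length $\rho$. Let $q$ be the polynomial of degree at most $m-2$ on $Z_0$, extended by zero, whose moments up to order $m-2$ equal those of $\phi\mathbf 1_{W_j\setminus Z}$. Then $\phi\mathbf 1_Z+q$ is balanced and lies within $C(\rho)\varepsilon$ of $\phi$ in $L^2$, where $C(\rho)$ does not depend on $w$. By Lemma 2.4, it costs at most $C_0(3\varepsilon+\rho)+\varepsilon$.

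We add $w_0$ and the resulting images for all $j$. Choosing first $\rho$ and then $\varepsilon$ small gives the assertion. ∎

### 2.4 The Perimeter Bound

**Theorem 2.6.** *For every finite set of views, every $g\in L^2(K)$ and every $\eta>0$, there is a polygonal image $u$ with*
$$
\|\nabla u\|_0\le\tfrac32\operatorname{Per}(K)+\eta,\qquad\|\mathcal Ru-\mathcal Rg\|_2\le\eta .
$$
*In particular, for all data $f$ and all $\gamma>0$,*
$$
\inf_uP_\gamma(u)\le\tfrac32\gamma\operatorname{Per}(K)+\|\mathcal Rg-f\|_2^2 .
$$

*Proof.* Take $\varepsilon\le\eta/2$ as in Lemma 2.5 for the tolerance $\eta/2$. Lemma 2.3 provides a polygonal $u_1$, supported in $K_1$, such that $\|\nabla u_1\|_0\le\frac32\operatorname{Per}(K)+\varepsilon$ and $\mathcal R(g-u_1)$ is $\varepsilon$-small. We apply Lemma 2.5 to $w=g-u_1$ and set $u=u_1+v$. The second assertion follows as $\eta\to0$. ∎

## 3. Optimality of the Constant

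In this section, the $m$ views are equispaced with angular step $\pi/m$, and $c,C$ denote positive absolute constants.

A ray with nonzero integral crosses the jump set at least twice. Asymptotically, this only gives the lower bound $\operatorname{Per}(K)$. We show that nearly constant data force a third crossing on most rays. The reason is that a curve cannot have many chords of almost equal length.

**Lemma 3.1.** *Let $\Gamma$ be a rectifiable Jordan curve of length $\ell$. Call a ray good if it meets $\Gamma$ in exactly two points and their distance lies in $[1-1/m,1+1/m]$. The good rays have measure at most $Cm^{4/5}\ell$.*

*Proof.* We may assume that $m\ge30$ and $\operatorname{diam}\Gamma\ge\frac12$. Put $D=m^{4/5}$. The two points of $\Gamma$ on a good ray are called *partners*. A point is *rich* if it has at least $D$ partners, and *central* if it has at least $D$ rich partners.

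The maps $\pi_j$ are $1$-Lipschitz. Thus, if each point of $\Gamma$ belongs to fewer than $D$ of some Borel sets $B_1,\dots,B_m\subset\Gamma$, then $\sum_j|\pi_jB_j|\le D\ell$. It follows that the good rays through a non-rich point have measure at most $D\ell$. The same holds for the good rays with two rich points of which one is not central. It remains to estimate the rays through central points.

Let $x$ be central. We identify the plane with $\mathbb C$ and consider
$$
\Phi(\alpha,\beta)=x+e^{i\alpha}+e^{i\beta}.
$$
Passing from $x$ to a rich partner and then to one of its partners, we find at least $D^2$ pairs of oriented ray directions $(\alpha,\beta)$ for which $\Phi(\alpha,\beta)$ is within $2/m$ of $\Gamma$. Let $A\subset(\mathbb R/2\pi\mathbb Z)^2$ be the union of the squares of side $\pi/m$ centered at these pairs. Then $|A|\ge(\pi D/m)^2$, and $\Phi(A)$ lies within $\rho=(\pi+2)/m$ of $\Gamma$.

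Every point other than $x$ has at most two preimages under $\Phi$. The Jacobian $|\sin(\alpha-\beta)|$ is smaller than $r$ only on a set of area at most $Cr$. By the area formula,
$$
|\Phi(A)|\ge c|A|^2\ge c\,m^{-4/5}. \tag{6}
$$

Take a maximal $2\rho$-separated subset of $\Gamma\cap\overline B(x,2+\rho)$. The closed balls of radius $3\rho$ about its points cover $\Phi(A)$. The open balls of radius $\rho$ are disjoint and lie in $B(x,3)$. Each of them contains length at least $\rho$ of $\Gamma$, since $\Gamma$ is connected and has diameter greater than $2\rho$. Hence $|\Phi(A)|\le9\pi\rho\,\mathcal H^1(\Gamma\cap B(x,3))$. Together with (6), this yields
$$
\mathcal H^1(\Gamma\cap B(x,3))\ge c\,m^{1/5}.
$$

A maximal $6$-separated set of central points therefore has at most $C\ell m^{-1/5}$ elements. The rays passing within distance $6$ of a given point have measure $12m$. Multiplying these two bounds completes the proof. ∎

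**Lemma 3.2.** *Let $u$ be piecewise constant and let $G$ be the set of rays on which $|\mathcal Ru-1|\le1/m$. Then*
$$
3|G|\le\Big(\frac{2m}\pi+Cm^{4/5}\Big)\|\nabla u\|_0 .
$$

*Proof.* We use the slicing theorem for sets of finite perimeter [2, Section 3.11]. On almost every ray, $u$ is a step function with a finite number $N$ of jumps, and the boundary points of each level set are the points of its reduced boundary on that ray. With $\nu$ denoting the normal to $J_u$, we have
$$
\int_{\text{rays}}N=\int_{J_u}\sum_j|\nu\cdot\theta_j^\perp|\,d\mathcal H^1\le\Big(\frac{2m}\pi+C\Big)\|\nabla u\|_0. \tag{7}
$$
On $G$ we have $N\ge2$. Let $G_2\subset G$ be the set where $N=2$. On a ray in $G_2$, the image equals a constant $a>0$ between two points $x,x'$ and vanishes elsewhere. Moreover, $\big|a|x-x'|-1\big|\le1/m$.

By [1, Corollary 1], the reduced boundary of $\{u=a\}$ is, up to an $\mathcal H^1$-null set, a countable union of rectifiable Jordan curves whose lengths add up to its perimeter. Almost every ray meets each of these curves transversally in finitely many points, hence in an even number of points. Thus $x$ and $x'$ lie on the same curve $\Gamma$, and they are its only points on the ray.

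We apply Lemma 3.1 to the dilated curve $a\Gamma$ and scale back. The lengths of all curves, for all values $a$, add up to at most $2\|\nabla u\|_0$. Therefore $|G_2|\le Cm^{4/5}\|\nabla u\|_0$. Since $3|G|\le\int N+|G_2|$, the assertion follows from (7). ∎

**Theorem 3.3.** *For every convex body $K\subset\Omega$ there is a constant $C_K$ with the following property. For $m$ equispaced views, there is a polygonal image $g_m$ supported in $K$ such that every piecewise-constant $u$ with $\|\mathcal Ru-\mathcal Rg_m\|_2\le1/(2m)$ satisfies*
$$
\|\nabla u\|_0\ge\tfrac32\operatorname{Per}(K)-C_Km^{-1/5}.
$$
*Consequently, (2) fails for large $m$ and small $\gamma$ if $\frac32$ is replaced by a smaller constant.*

*Proof.* We apply Lemma 2.3 to a slightly smaller convex body in the interior of $K$, with data equal to $1$ on its shadows. This gives $g_m$ such that $|\mathcal Rg_m-1|\le1/(2m)$ on all rays meeting $K$, except for a set of measure at most $1$. By Chebyshev's inequality and Cauchy's perimeter formula, the set $G$ of Lemma 3.2 satisfies
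$$
|G|\ge\sum_j|\pi_jK|-2=\frac m\pi\operatorname{Per}(K)+O_K(1).
$$
Lemma 3.2 now gives the lower bound. For $f=\mathcal Rg_m$, all other images have $P_\gamma(u)>1/(4m^2)$. This exceeds $\frac32\gamma\operatorname{Per}(K)$ when $\gamma$ is small. ∎

## 4. Application to the Shepp–Logan Phantom

Let $\Omega=(-1,1)^2$ and let $g$ be the Shepp–Logan phantom [16], with the original or the contrast-enhanced gray values. It is a combination of ten ellipse indicators with nonzero coefficients. The pairs of semi-axes are
$$
(.69,.92),\quad(.6624,.874),\quad(.11,.31),\quad(.16,.41),\quad(.21,.25),\quad(.023,.023),
$$
together with two copies each of $(.046,.046)$ and $(.023,.046)$. Distinct boundaries meet in finitely many points. An ellipse with semi-axes $a,b$ has perimeter between $\pi(a+b)$ and $\pi\sqrt{2(a^2+b^2)}$. With $K$ the outer ellipse, we obtain
$$
\|\nabla g\|_0\ge4.9644\,\pi>15.59,\qquad\tfrac32\operatorname{Per}(K)<7.67. \tag{8}
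$$

We also consider images that are constant on the pixels of a grid with mesh size $h$. Following [19], we replace the jump length by
$$
L_h(u)=h\sum_{s=1}^S\omega_s\|\nabla_{p_s}u\|_0,
$$
where $\omega_s\ge0$ and $\|\nabla_pu\|_0$ counts the nonzero differences with displacement $p\in\mathbb Z^2$. We assume that
$$
1\le\sum_s\omega_s|p_s\cdot\nu|\le2\qquad\text{for all unit vectors }\nu. \tag{9}
$$
The three neighborhood systems of [19] satisfy (9), even with upper bound $\sqrt2$.

**Theorem 4.1.** *There is $d>0$, depending only on the weighted neighborhood system, such that the following holds for every finite set of views, every $\gamma>0$, and all data with $\|f-\mathcal Rg\|_2^2\le\gamma/20$.*

*(i) We have $\inf P_\gamma\le7.72\gamma$, whereas $P_\gamma(u)>15.5\gamma$ for every piecewise-constant $u$ with $\|u-g\|_1<d$.*

*(ii) For all sufficiently small $h$, depending on the views and on $\gamma$, every global minimizer $u_h$ of $\gamma L_h(u)+\|\mathcal Ru-f\|_2^2$ over pixel images satisfies $\|u_h-g\|_1\ge d$.*

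*Proof.* We first show that images close to $g$ have large jump terms. Put $U=(-0.95,0.95)^2$ and
$$
V(u,z)=|\{x\in U:u(x+z)\ne u(x)\}|.
$$
By Fatou's lemma, $V$ is lower semicontinuous on $L^1\times\mathbb R^2$. Slicing along lines parallel to $p$ gives
$$
V(u,tp)\le t\int_{J_u}|p\cdot\nu|\,d\mathcal H^1,\qquad\lim_{t\downarrow0}\frac{V(g,tp)}t=\int_{J_g}|p\cdot\nu|\,d\mathcal H^1. \tag{10}
$$
If $u_n\to g$ in $L^1$, it follows that $\liminf\int_{J_{u_n}}|p\cdot\nu|\ge\int_{J_g}|p\cdot\nu|$. Averaging over unit vectors $p$, we get $\liminf\|\nabla u_n\|_0>15.59$.

For pixel images and small $kh$, telescoping gives $V(u,khp)\le kh^2\|\nabla_pu\|_0$. Suppose that pixel images $v_h$ converge to $g$ in $L^1$ along a sequence $h\to0$. We take $k=\lfloor t/h\rfloor$ and let first $h\to0$ and then $t\to0$. By (9) and (10), we obtain $\liminf L_h(v_h)>15.59$.

Hence there is $d>0$ such that $\|u-g\|_1<d$ implies $\|\nabla u\|_0>15.5$, and also $L_h(u)>15.5$ for pixel images with small $h$. The views play no role in this argument. Assertion (i) now follows from Theorem 2.6 and (8).

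For (ii), Theorem 2.6 provides a polygonal $u$ with $\|\nabla u\|_0<7.67$ and $\|\mathcal Ru-f\|_2^2<\gamma/10$. We sample $u$ at the same relative position in every pixel, avoiding its edges. The resulting images $v_h$ converge to $u$ in $L^2$. An edge of length $\ell$ with normal $\nu$ is crossed by $\ell|p\cdot\nu|/h+O(1)$ segments joining sample points with displacement $hp$. Thus (9) gives $\limsup L_h(v_h)\le15.34$. For small $h$, the minimal discrete energy is below $15.5\gamma$, which proves (ii). ∎

The noise condition is eventually satisfied under the usual parameter rule $\sigma^2/\gamma\to0$, where $\sigma$ is the noise level. Assertion (ii) remains true if the residual is averaged over detector bins, because averaging does not increase its $L^2$ norm.

## 5. Constraints on the Gray Values

### 5.1 Nonnegative Reconstructions

The construction of Section 2 uses cancellation between large positive and negative values. A bound independent of the views can also be obtained without cancellation.

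We use the perfect packing theorem [3]. It states that, for positive integers $B\ge Q$ and $r$, a list of $r$ items of each size $1,\dots,Q$ can be packed into completely filled bins of size $B$ whenever its total size is divisible by $B$.

**Theorem 5.1.** *Let $g\in L^2(K)$ be nonnegative. Let $b$ be a positive continuous function on the interior of $K$ such that the integral of $g$ over every line through $x$ is at least $b(x)$. For every finite set of views and every $\varepsilon>0$, there is a nonnegative polygonal $u$ with*
$$
\|\nabla u\|_0\le8\sqrt2\int_K\frac gb\,dx+\varepsilon,\qquad\|\mathcal Ru-\mathcal Rg\|_2\le\varepsilon.
$$

*Proof.* Choose coordinate axes not parallel to any ray. Let $c_j\ge c_j'>0$ be the absolute values of the two coordinates of $\theta_j$, so that $c_j\ge1/\sqrt2$.

Fix $\eta>0$. We restrict $g$ to a large compact subset of the interior of $K$, average it over small squares, and distribute the mass of each square over many equally spaced horizontal segments. This gives finitely many segments $I_k$ carrying uniformly distributed masses $M_k>0$. With
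$$
b_k=\min_{I_k}b,\qquad r_{jk}=\frac{M_k}{|\pi_jI_k|}\mathbf 1_{\pi_jI_k},\qquad r_j=\sum_kr_{jk},
$$
we can arrange that $\|r_j-\mathcal R_jg\|_2\le\eta$ and $\sum_kM_k/b_k\le\int g/b+\eta$.

For a large integer $Q$, put
$$
F_j=\max\Big(\frac Q{Q-1}\,r_j,\ \max_kb_k\mathbf 1_{\pi_jI_k}\Big).
$$
The second entry is at most $\mathcal R_jg$. Hence $\|F_j-r_j\|_2\le2\eta$ if $Q$ is large. Further, we set
$$
H_k=\frac{b_k}{\sqrt2\,Q},\qquad n_k=\frac{2M_k}{Q(Q+1)H_k},\qquad e_{jk}=\frac{H_k}{c_j},\qquad p_{jk}=\frac{n_kc_j}{|\pi_jI_k|}.
$$

We now construct patterns. Fix $j$ and an interval $W$ on which all $r_{jk}$ are constant. For each $k$ with $W\subset\pi_jI_k$, let $B_k=\lfloor F_j/e_{jk}\rfloor$. Since $e_{jk}\le F_j/Q$, we have
$$
B_k\ge Q,\qquad r_j\le B_ke_{jk}\le F_j\quad\text{on }W.
$$
We pack $2B_k$ items of each size $1,\dots,Q$ perfectly into $Q(Q+1)$ bins of size $B_k$. To each bin we assign an interval $Y$ of length $p_{jk}/(2B_k)$. For fixed $k$, these lengths add up to $r_{jk}/(B_ke_{jk})\le r_{jk}/r_j$. Thus the intervals for all $k$ can be chosen disjoint in $[0,1)$.

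On each such rectangle $W\times Y$, let $a_{jkq}$ be the number of items of size $q$ in the bin, and let it vanish elsewhere. Then $a_{jkq}$ is a pattern over $\pi_jI_k$ with mean $p_{jk}$. The function
$$
G_j=\sum_{k,q}q\,e_{jk}\,a_{jkq}
$$
satisfies $0\le G_j(s,y)\le F_j(s)$ and $\int_0^1G_j(s,y)\,dy=r_j(s)$. Therefore
$$
\lim_{\delta\to0}\|G_j^\delta-r_j\|_2^2=\iint(G_j-r_j)^2\le\int r_j(F_j-r_j)\le2\eta\|r_j\|_2. \tag{11}
$$

For each pair $(k,q)$, we apply Lemma 2.2 to $I_k$, $n_k$ and the patterns $a_{jkq}$, with common $\kappa$ and $\delta$. At each resulting point we center an axis-parallel square of side $t$ and gray value $qH_k/t$. Let $u\ge0$ be the sum of all these squares. Then
$$
\|\nabla u\|_0\le4Q\sum_kn_k\le8\sqrt2\sum_kM_k/b_k.
$$

Let $\beta_j$ be the uniform probability density on $[-c_j't/2,c_j't/2]$. The $j$th projection of the square centered at $x$ is
$$
q\,e_{jk}\,\mathbf 1_{[\pi_jx-c_jt/2,\ \pi_jx+c_jt/2]}*\beta_j .
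$$
Lemma 2.2 gives $\|\mathcal R_ju-G_j^\delta*\beta_j\|_2=O(\sqrt\kappa)$. The bounded function $G_j^\delta$ has $O(1/\delta)$ jumps, so the convolution changes it only on a set of measure $O(\kappa)$. In view of (11), we complete the proof by choosing $\eta$, then $\kappa$, and then $\delta$ small. ∎

If $K$ is the unit disk and $1\le g\le2$ on $K$, we may take $b(x)=2\sqrt{1-|x|^2}$. Then $8\sqrt2\int g/b\le16\sqrt2\,\pi<72$. Thus no such image with jump length at least $72$ minimizes (1) for its own data, even among nonnegative images and however many views are used.

### 5.2 Bounded Reconstructions

Large gray values are essential for these results. Fix a piecewise-constant $g$, numbers $M$ and $L<\|\nabla g\|_0$, and an infinite sequence of distinct views. We claim that, for large $m$, no $u$ with $|u|\le M$ and $\|\nabla u\|_0\le L$ fits the first $m$ projections of $g$ within $1/m$.

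Otherwise, the compactness theorem for bounded piecewise-constant functions [2, Section 4.4] would give a limit with jump length at most $L$ that shares infinitely many projections with $g$. Infinitely many projections determine a compactly supported function [17]. The limit would therefore equal $g$, which is a contradiction.

## 6. Conclusion

We have determined the optimal view-independent bound on the jump length needed to fit sparse-angle Radon data to arbitrary accuracy with unrestricted gray values. It is $\frac32$ times the perimeter of a convex body containing the object. In consequence, the seven-view reconstruction of [19] cannot be turned into a resolution-independent guarantee for global minimizers of (1), with any finite number of views. Such a guarantee needs an additional restriction, for example a bound on the gray values. We have not estimated the grid size at which the effect sets in, and we do not know the best bound for nonnegative reconstructions.

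## Appendix A. Proof of Lemma 2.2

We use the following theorem of Kahn [10]; see also [11, Section 2.1].

*For every $m\ge2$ and $\kappa>0$ there is $\zeta>0$ with the following property. Let the edges of a finite $m$-uniform hypergraph carry nonnegative weights. Suppose that the edges through any vertex have total weight at most $1$, and that those through any two distinct vertices have total weight at most $\zeta$. Then there is a matching whose size is at least $1-\kappa$ times the total weight.*

Put $p_j=nc_j/|\pi_jI|$. Below, $C$ is independent of $\kappa$ and $\delta$, and $o(1)$ refers to $\delta\to0$ for fixed $\kappa$.

We first define the vertices. For each rectangle $W\times Y$ in the sum defining $a_j$, we place in $Y$ as many disjoint intervals of length $\kappa\lambda_jc_j$ as possible. Their preimages under $s\mapsto\{\lambda_js/\delta\}$ consist of intervals of length $c_jt$. Those contained in $W$ are the *slots* of view $j$. Slots from different rectangles count as different vertices. The sum of all slot indicators is at most $a_j^\delta$.

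For a slot $\sigma$ of view $j$, let $k_\sigma$ be $1/\kappa$ times the indicator of the concentric interval of length $\kappa c_jt$. Thus $\int k_\sigma=c_jt$. Let $k_j$ be the sum of these functions over the slots of view $j$. It is bounded uniformly in $\delta$. Outside a set of measure $O(\delta)$, it equals $\tilde k_j(s,\{\lambda_js/\delta\})$ for a step function $\tilde k_j$ independent of $\delta$. The mean $\bar k_j(s)=\int_0^1\tilde k_j(s,y)\,dy$ is the weak-$*$ limit of $k_j$ and satisfies, almost everywhere,
$$
(p_j-C\kappa)\mathbf 1_{\pi_jI}\le\bar k_j\le p_j\mathbf 1_{\pi_jI}. \tag{A.1}
$$

Let $\psi$ be the uniform probability measure on $I$, convolved with a smooth probability density supported in $B(0,\kappa)$. Then $\mathcal R_j\psi\le1/|\pi_jI|$, and $\mathcal R_j\psi$ has mass at most $C\kappa$ outside $\pi_jI$. To a tuple of slots, one from each view, we give the weight
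$$
w(\sigma_1,\dots,\sigma_m)=\frac nt\int\psi(x)\prod_{j=1}^m\frac{k_{\sigma_j}(\pi_jx)}{p_j}\,dx .
$$
The edges are the tuples of positive weight.

Along a ray $L$ of view $j$, the phases $(\lambda_i\pi_ix/\delta)_{i\ne j}$ follow a linear flow on the torus. By (4) and Weyl's theorem, this flow equidistributes, uniformly in the starting point. We cut $L$ into pieces of length $\sqrt\delta$. On each piece $\psi$ is nearly constant, and only boundedly many pieces meet a discontinuity of some $\tilde k_i$ in its first variable. Hence, uniformly in $L$,
$$
\int_L\psi\prod_{i\ne j}k_i(\pi_ix)=\int_L\psi\prod_{i\ne j}\bar k_i(\pi_ix)+o(1). \tag{A.2}
$$

By (A.1) and (A.2), the weight through a slot of view $j$ is at most
$$
\frac nt\cdot\frac{c_jt}{p_j}\Big(\frac1{|\pi_jI|}+o(1)\Big)=1+o(1).
$$
Integrating (A.2) against $k_j$ shows that the total weight is
$$
\frac nt\Big(\int\psi\prod_i\frac{\bar k_i(\pi_ix)}{p_i}\,dx+o(1)\Big)\ge\frac nt\big(1-C\kappa-o(1)\big).
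$$
Two slots of the same view lie in no common edge. Two slots of different views confine $x$ to a parallelogram of area $O(t^2)$, so the weight through them is $o(1)$.

We divide the weights by $1+o(1)$ and apply Kahn's theorem. Discarding edges if necessary, we obtain for small $\delta$ a matching whose size lies between $(1-C\kappa)n/t$ and $n/t$. Each of its edges has positive weight. It therefore provides a point $x_i\in\operatorname{supp}\psi$ whose $j$th projection is within $\kappa c_jt/2$ of the center of the corresponding slot, for every $j$.

The indicators of the matched slots of view $j$ add up to a function below $a_j^\delta$ with integral at least $(1-C\kappa)nc_j$. Since $\int a_j^\delta=nc_j+o(1)$, the difference is at most $C\kappa$ in $L^1$. Recentering the slots at the points $\pi_jx_i$ adds an $L^1$ error of at most $\kappa nc_j$. The recentered slots from one rectangle overlap at most twice, so the total error is bounded pointwise by $C$. Its $L^2$ norm is therefore at most $C\sqrt\kappa$. ∎
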